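# A Short Proof of the Span Bound for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Vapnik–Chapelle bound on the expected error of a support vector machine (SVM). Adding the optimality conditions of two machines shows that deleting a support vector moves the weight vector by at most its multiplier times its span. The same inequality controls the threshold. One argument covers the separable and the non-separable case, and it improves the factor $\max(D,1/\sqrt C)$ to $D$. We also show that the non-separable bound needs a correction when the optimal threshold is not unique, and we supply it.

## 1 Introduction

Vapnik and Chapelle (2000) proved that on separable data the error probability of an SVM satisfies

$$Ep_{error}^{\ell-1}\le E\left(\frac{SD}{\ell\rho^2}\right),$$

where $S$ is the span of the support vectors, $D$ the diameter of the data and $\rho$ the margin. They also gave a version for non-separable data. These are their Theorems 2.1 and 2.2, and the work lies in their Lemma 2.3.

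That lemma is proved by estimating, from above and from below, how much the dual optimum drops when a point is deleted. This takes two perturbations of the multipliers, two quadratic expansions and the optimization of a step length. The non-separable case takes a further existence argument and a truncated step. Sarafis et al. (2018) refer back to this proof for weighted SVMs. Raginsky and Recht (2026) give a compact form of the two-sided estimate, but for a radius-margin bound without threshold or slack variables.

The proof given here never evaluates an objective function. We keep the first perturbation of Vapnik and Chapelle, which defines the span, together with their non-emptiness lemma and their way of counting errors. The rest is replaced by the sum of two Kuhn–Tucker inequalities.

Bounding the displacement of the weight vector is the stability approach of Bousquet and Elisseeff (2002) and Zhang (2003). Our inequality (5) is a span analogue of Zhang's estimate for machines without threshold, in which the norm of the deleted point plays the role of the span. Adding two variational inequalities is a standard device, used for example by Wang et al. (2013) to compare SVMs with different values of $C$.

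The only outside result we use is the Kuhn–Tucker theorem, which we now recall.

## 2 SVM and its Optimality Conditions

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_\ell,y_\ell)$, $\ell\ge2$, be training data, with $y_i\in\{-1,1\}$ and $\mathbf x_i$ in a Euclidean space or in the feature space of a kernel. A *solution* is a function $f(\mathbf x)=\mathbf w\cdot\mathbf x+b$ minimizing

$$\frac12\|\mathbf w\|^2+C\sum_i\max\bigl(0,\,1-y_if(\mathbf x_i)\bigr).$$

In the separable case, written $C=\infty$, one minimizes $\frac12\|\mathbf w\|^2$ subject to $y_if(\mathbf x_i)\ge1$. Put $I=[0,C]$, or $I=[0,\infty)$ if $C=\infty$.

**Kuhn–Tucker conditions** (see Vapnik, 1998). Solutions and optimal Lagrange multipliers exist. A pair $(f,\boldsymbol\alpha)$ consists of a solution and a vector of optimal multipliers if and only if

$$\alpha_i\in I,\qquad \sum_i y_i\alpha_i=0,\qquad \mathbf w=\sum_i y_i\alpha_i\mathbf x_i, \tag{1}$$

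and

$$(t-\alpha_i)\bigl(y_if(\mathbf x_i)-1\bigr)\ge0\quad\text{for all }t\in I\text{ and all }i. \tag{2}$$

Condition (2) is the usual complementarity written in one line. It says that $y_if(\mathbf x_i)>1$ forces $\alpha_i=0$, and that $y_if(\mathbf x_i)<1$ forces $\alpha_i=C$ (and so cannot occur if $C=\infty$).

**Support vectors.** Fix such a pair $(f^0,\boldsymbol\alpha^0)$, with weight vector $\mathbf w_0$. The support vectors are the points with $\alpha_i^0>0$. Those of the *first category* are indexed by

$$F=\{i:\ 0<\alpha_i^0<C\}$$

and satisfy $y_if^0(\mathbf x_i)=1$. Those of the *second category* have $\alpha_i^0=C$, and $m$ denotes their number. In the separable case $m=0$, and (1) gives

$$\frac1{\rho^2}=\|\mathbf w_0\|^2=\sum_i\alpha_i^0y_if^0(\mathbf x_i)=\sum_{i\in F}\alpha_i^0. \tag{3}$$

**The threshold.** By (1), all solutions have the same weight vector. By (2), they also have the same threshold $b$ if $F\neq\emptyset$. Otherwise several thresholds may be optimal (Burges and Crisp, 2000).

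## 3 The leave-one-out count

From now on the examples are independent and identically distributed. We say that $f$ *errs* on $(\mathbf x,y)$ if $yf(\mathbf x)\le0$. Let $p_{error}^{\ell-1}$ be the error probability of an SVM trained on $\ell-1$ examples, the solution being selected by any measurable rule.

Let $q$ be the probability, over these $\ell-1$ examples and a test example, that one solution errs on the test example and another does not. Thus $q=0$ *whenever the optimization problem determines the classifier*. This is always so in the separable case. There, either a support vector exists and the solution is unique, or $\mathbf w=0$ and every solution is a constant with the sign of the common label.

We write $f^p$, $\mathbf w_p$, $\boldsymbol\alpha^p$ for a solution, its weight vector and its multipliers after example $p$ is deleted. Let $\mathcal L$ be the number of indices $p$ such that every $f^p$ errs on $(\mathbf x_p,y_p)$. When the $f^p$ are unique, this is the ordinary number of leave-one-out errors.

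**Lemma 1** (after Luntz and Brailovsky, 1969)

$$Ep_{error}^{\ell-1}\le \frac{E\mathcal L}{\ell}+q.$$

**Proof.** Example $p$ is an independent test example for the other $\ell-1$. Hence $E\mathcal L/\ell$ is the probability that all solutions err on a test example. If the selected solution errs, then either all solutions err or two of them disagree. ∎

## 4 Span of a Support Vector

Following Vapnik and Chapelle, associate with a support vector $\mathbf x_p$ the set

$$\Lambda_p=\Bigl\{\sum_{i\in F\setminus\{p\}}\lambda_i\mathbf x_i\ :\ \sum_{i\in F\setminus\{p\}}\lambda_i=1,\quad \alpha_i^0+y_iy_p\alpha_p^0\lambda_i\in I\ \text{ for all } i\in F\setminus\{p\}\Bigr\}. \tag{4}$$

The $\lambda_i$, which may be negative, describe a feasible way of handing the multiplier of $\mathbf x_p$ over to the other points of $F$.

The *span* $S_p$ is the distance from $\mathbf x_p$ to $\Lambda_p$. Put $S=\max_{p\in F}S_p$, with $S=0$ if $F=\emptyset$. Let $D$ and $D_{SV}$ be the diameters of the smallest balls containing all the training points and the points of $F$, respectively.

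**Lemma 2** (Vapnik and Chapelle) *If $F\ne\emptyset$, then for every support vector $\mathbf x_p$ the set $\Lambda_p$ contains a convex combination of points of $F$. In particular $S_p\le D$ and $S\le D_{SV}$.*

The Appendix gives a condensed form of their argument.

## 5 The Bounds

Both bounds come from the following lemma, which holds for all $0<C\le\infty$.

**Lemma 3** *Let $\mathbf x_p$ be a support vector with $\Lambda_p\neq\emptyset$. Then*

$$\|\mathbf w_0-\mathbf w_p\|\le\alpha_p^0S_p, \tag{5}$$

*and some leave-one-out solution $f^p$ satisfies*

$$|f^0(\mathbf x_p)-f^p(\mathbf x_p)|\le\alpha_p^0S_pD. \tag{6}$$

The proof is given in the Appendix. We begin with the separable case, where we recover Theorem 2.1 of Vapnik and Chapelle unchanged.

**Theorem 1** *If samples of size $\ell$ are almost surely separable and $C=\infty$, then*

$$Ep_{error}^{\ell-1}\le E\left(\frac{SD}{\ell\rho^2}\right),$$

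*with $S$, $D$ and $\rho$ computed on a sample of size $\ell$.*

**Proof.** We bound $\mathcal L$ for an arbitrary $C$. If $\alpha_p^0=0$, then $f^0$ still satisfies (1) and (2) after example $p$ is deleted, and $y_pf^0(\mathbf x_p)\ge1$. So $p$ is not counted in $\mathcal L$.

If $p\in F$ is counted, then $y_pf^0(\mathbf x_p)=1$ and $y_pf^p(\mathbf x_p)\le0$ for every $f^p$, so (6) gives $1\le\alpha_p^0SD$. There are $m$ remaining indices. Therefore, on every sample,

$$\mathcal L\le SD\sum_{i\in F}\alpha_i^0+m. \tag{7}$$

For $C=\infty$ the right side is $SD/\rho^2$ by (3), and $q=0$. Lemma 1 completes the proof. ∎

**Theorem 2** *For any distribution and any $0<C<\infty$,*

$$Ep_{error}^{\ell-1}\le E\left(\frac{SD\sum_{i\in F}\alpha_i^0+m}{\ell}\right)+q,$$

*where $q=0$ whenever the optimization problem determines the classifier.*

**Proof.** Combine (7) with Lemma 1. ∎

Theorem 2.2 of Vapnik and Chapelle has $\max(D,1/\sqrt C)$ in place of $D$. It treats the trained SVM as well defined and has no term $q$. Under that reading Theorem 2 implies it. If it is read instead as covering a selection among several optimal thresholds, it is false for every selection rule, as Section 6 shows.

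**Remark.** The proof of Lemma 3 uses only one property of $F$, namely that $y_if^0(\mathbf x_i)=1$ for $i\in F$. The bounds therefore remain valid if points on the margin with zero multiplier are also admitted in (4).

### Extension

Inequality (5) also gives the identity behind the span-rule, which is Theorem 2.3 of Vapnik and Chapelle.

**Theorem 3** *Suppose that after the support vector $\mathbf x_p$ is deleted, every other point keeps its status (first category, second category, or not a support vector). Then*

$$y_p\bigl(f^0(\mathbf x_p)-f^p(\mathbf x_p)\bigr)=\alpha_p^0S_p^2.$$

The proof is given in the Appendix.

## 6 An Example

This section is not needed for Theorems 1–3. It shows that $q$ cannot be dropped from Theorem 2, even if $D$ is enlarged to $\max(D,1/\sqrt C)$.

Let $x$ be uniform on $[0,1]$ and let $y$ be an independent fair sign. Every classifier then errs with probability at least $1/2$. Take $\ell=3$ and $C=1/100$.

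With probability $1/4$ the three labels agree, so $\boldsymbol\alpha^0=0$ and $m=0$. Otherwise, number the points so that $y_1=y_2=-y_3$. Then $\alpha_1^0+\alpha_2^0=\alpha_3^0\le C$, so $m\le2$ and $\sum_i\alpha_i^0\le2C$.

In one third of these mixed samples, $x_3=\theta x_1+(1-\theta)x_2$ with $0<\theta<1$. The constant function $f=y_1$ then satisfies (1) and (2) with $\boldsymbol\alpha^0=(\theta C,(1-\theta)C,C)$ and with no other multipliers, so $m=1$. Hence

$$Em\le\tfrac14\cdot0+\tfrac14\cdot1+\tfrac12\cdot2=\tfrac54.$$

Since $S\le D\le1$, we obtain

$$E\left(\frac{S\max(D,1/\sqrt C)\sum_{i\in F}\alpha_i^0+m}{3}\right)\le\frac{2\sqrt C+5/4}{3}=\frac{29}{60}<\frac12\le Ep_{error}^{2}.$$

Some correction is therefore unavoidable. One may prefer a correction that, unlike $q$, can be read off the trained machine.

**Proposition 1** *For any distribution, any $0<C<\infty$ and any rule for selecting an optimal threshold,*

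$$Ep_{error}^{\ell-1}\le E\left(\frac{SD\sum_{i\in F}\alpha_i^0+2m+2}{\ell}\right).$$

The proof is given in the Appendix.

## 7 Conclusion

The two geometric factors of the span bound have separate roles. The span limits how far the weight vector moves when a point is deleted, and the diameter converts this displacement into a change of the decision function. Both steps rest on the single inequality (10) below. The factor $1/\sqrt C$ came from the truncated step of the earlier proof and is not needed.

## Appendix: proofs

### Proof of Lemma 2

If $C=\infty$, replace it in this proof by any number larger than all the multipliers. For $i\in F\cup\{p\}$ put $r_i=C-\alpha_i^0$ if $y_i=y_p$, and $r_i=\alpha_i^0$ otherwise.

Modulo $C$ we have $r_i\equiv-y_py_i\alpha_i^0$, and the multipliers outside $F\cup\{p\}$ are $\equiv0$. By (1), $\sum r_i$ is therefore a multiple of $C$. It is positive because $F\neq\emptyset$. Hence

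$$R=\sum_{i\in F\setminus\{p\}}r_i\ \ge\ C-r_p=\alpha_p^0>0.$$

The convex weights $\lambda_i=r_i/R$ satisfy $0\le\alpha_p^0\lambda_i\le r_i$, which gives the constraints in (4). ∎

### Proof of Lemma 3

The index $i$ runs over $i\ne p$. Take any leave-one-out pair $(f^p,\boldsymbol\alpha^p)$, and put $g=f^0-f^p$ and $\mathbf u=\mathbf w_0-\mathbf w_p$. Take any $\mathbf z=\sum\lambda_i\mathbf x_i\in\Lambda_p$, with $\lambda_i$ as in (4) and $\lambda_i=0$ outside $F$. Define

$$\beta_i=\alpha_i^0+y_iy_p\alpha_p^0\lambda_i\in I,\qquad d_i=y_i(\alpha_i^p-\beta_i),\qquad \mathbf v=y_p\alpha_p^0(\mathbf x_p-\mathbf z).$$

By (1), $\sum y_i\beta_i=0$ and $\sum y_i\beta_i\mathbf x_i=\mathbf w_0-\mathbf v$. Consequently

$$\sum d_i=0,\qquad\sum d_i\mathbf x_i=\mathbf v-\mathbf u. \tag{8}$$

Since $\beta_i$ differs from $\alpha_i^0$ only where $y_if^0(\mathbf x_i)=1$, condition (2) for the two machines gives, for all $t\in I$,

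$$(t-\beta_i)\bigl(y_if^0(\mathbf x_i)-1\bigr)\ge0,\qquad(t-\alpha_i^p)\bigl(y_if^p(\mathbf x_i)-1\bigr)\ge0. \tag{9}$$

Set $t=\alpha_i^p$ in the first inequality and $t=\beta_i$ in the second, and add:

$$d_i\,g(\mathbf x_i)\ge0\qquad\text{for every }i\neq p. \tag{10}$$

*The weight vector.* Summing (10) and using (8) gives $\mathbf u\cdot(\mathbf v-\mathbf u)\ge0$. By Cauchy–Schwarz, $\|\mathbf u\|\le\|\mathbf v\|=\alpha_p^0\|\mathbf x_p-\mathbf z\|$. Taking the infimum over $\mathbf z$ proves (5).

*The threshold.* If $g$ vanishes at a point $\bar{\mathbf x}$ of the convex hull of the $\mathbf x_i$, then

$$|g(\mathbf x_p)|=|\mathbf u\cdot(\mathbf x_p-\bar{\mathbf x})|\le\alpha_p^0S_pD,$$

which is (6).

Otherwise the $g(\mathbf x_i)$ are all positive or all negative. Then (10) and $\sum d_i=0$ force every $d_i=0$, that is, $\boldsymbol\beta=\boldsymbol\alpha^p$. The two inequalities (9) now have the same first factor. So (2) holds with the multipliers $\boldsymbol\alpha^p$ for any function whose value at each $\mathbf x_i$ lies between $f^p(\mathbf x_i)$ and $f^0(\mathbf x_i)$.

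Choose $k\neq p$ minimizing $|g(\mathbf x_k)|$. Then $f^p+g(\mathbf x_k)$ is such a function, and its weight vector is $\mathbf w_p$, so it is also a leave-one-out solution. It agrees with $f^0$ at $\mathbf x_k$, and the first case applies to it. ∎

### Proof of Theorem 3

Put $\lambda_i=y_iy_p(\alpha_i^p-\alpha_i^0)/\alpha_p^0$ for $i\ne p$. These numbers vanish outside $F$ by hypothesis and sum to $1$ by (1). In the notation of the previous proof, they define a point $\mathbf z\in\Lambda_p$ with $\boldsymbol\beta=\boldsymbol\alpha^p$.

By (8), $\mathbf u=\mathbf v$. So (5) gives $\|\mathbf x_p-\mathbf z\|\le S_p$, and equality holds because $\mathbf z\in\Lambda_p$. The points of $F\setminus\{p\}$ lie on the margin of both machines, so $g(\mathbf z)=\sum\lambda_ig(\mathbf x_i)=0$. Therefore

$$y_pg(\mathbf x_p)=y_p\mathbf v\cdot(\mathbf x_p-\mathbf z)=\alpha_p^0S_p^2.\qquad∎$$

### Proof of Proposition 1

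Let $f^p$ now be the selected solutions. As in Lemma 1, the expected number of their errors on the deleted examples is $\ell\,Ep_{error}^{\ell-1}$. The right side of (7) accounts for the second category and for all $p\in F$ with $\alpha_p^0SD\ge1$. We show that there are at most $m+2$ other errors.

Suppose $f^p$ errs with $p\in F$ and $\alpha_p^0SD<1$. Then $y_pg(\mathbf x_p)\ge1>\|\mathbf u\|D$ by (5), so $y_pg(\mathbf x_i)>0$ for all $i$. The proof of Lemma 3 gives $\boldsymbol\alpha^p=\boldsymbol\beta$, so the multipliers outside $F$ are unchanged. For $i\in F\setminus\{p\}$ we have $y_if^p(\mathbf x_i)=1-y_ig(\mathbf x_i)$, so (2) forces $\alpha_i^p=C$ if $y_i=y_p$ and $\alpha_i^p=0$ otherwise. From $\sum y_i\alpha_i^p=0$ we get

$$\#\{i\in F:\ y_i=y_p\}\le1+\#\{i:\ \alpha_i^0=C,\ y_i=-y_p\}.$$

Adding over the classes in which such an error occurs bounds the number of these errors by $m+2$.

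Suppose $f^p$ errs with $\alpha_p^0=0$. The multipliers $\boldsymbol\alpha^0$ remain optimal after the deletion, so they satisfy (1) and (2) together with $f^p$. Thus $\mathbf w_p=\mathbf w_0$, and $F=\emptyset$ because $f^p\neq f^0$. In particular no error of the previous kind occurs on this sample. Moreover $y_pf^p(\mathbf x_p)\le0$, while $y_if^p(\mathbf x_i)\ge1$ for every other $i$ with $\alpha_i^0=0$. So $p$ is the unique minimizer of $y_i\mathbf w_0\cdot\mathbf x_i$ among the points of its class with zero multiplier. There are at most two such indices. ∎

## References

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

C. J. C. Burges and D. J. Crisp. Uniqueness of the SVM solution. In *Advances in Neural Information Processing Systems 12*, pages 223–229. MIT Press, 2000.

A. Luntz and V. Brailovsky. On estimation of characters obtained in statistical procedure of recognition (in Russian). *Technicheskaya Kibernetica*, 3, 1969.

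M. Raginsky and B. Recht. Separating geometry from probability in the analysis of generalization. arXiv:2604.19560, 2026.

I. Sarafis, C. Diou, and A. Delopoulos. Span error bound for weighted SVM with applications in hyperparameter selection. arXiv:1809.06124, 2018.

V. Vapnik. *Statistical Learning Theory*. Wiley, New York, 1998.

V. Vapnik and O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 12(9):2013–2036, 2000. Statements and their numbers are cited from the book-chapter version.

J. Wang, P. Wonka, and J. Ye. Scaling SVM and least absolute deviations via exact data reduction. arXiv:1310.7048, 2013.

T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15(6):1397–1437, 2003.
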